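# A Ramanujan Bound for Permutation Tests Based on Distances and Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edelmann and Goeman (*Statist. Sci.* **37** (2022) 562–579) identified generalized distance covariance, HSIC and the global test as one statistic, the trace of a product of two centered matrices. This paper studies the individual eigenvalues of that product when the matrices are U-centered. Our main result bounds the second moment of its characteristic polynomial under the permutation distribution, uniformly over all sample sizes, kernels and datasets. Consequently, the expected number of eigenvalues whose modulus exceeds the product of the largest row norms by a fixed factor is uniformly bounded. If neither matrix has a dominating eigenvalue, there are asymptotically none. We then consider local alternatives with finitely many latent classes, for kernels with bounded kurtosis and no dominating eigenvalue. Here the eigenvalues beyond this radius consistently estimate squared singular values of the cross-covariance operator. This gives an exact test whose power can tend to one in situations where that of distance covariance does not. For the discrete kernel we obtain two-sided bounds for the singular values of large random contingency tables with equal margins, at every level of sparsity. Friedman's second eigenvalue theorem is a special case.

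*Key words and phrases:* Distance covariance, Hilbert–Schmidt Independence Criterion, global test, permutation test, largest root, characteristic polynomial, Ramanujan graph.

## 1. INTRODUCTION

Distance covariance [25], the Hilbert–Schmidt Independence Criterion (HSIC) [13] and the global test [12] arose in different communities. By the results of [22] and [10], each is the trace of a product of two centered distance or kernel matrices. Edelmann and Goeman [10] relate this trace to kernel principal components and kernel partial least squares. They attribute its success in high dimensions to its lack of affine invariance, and they propose exploring noninvariant tests more broadly.

Classical multivariate analysis indicates what is missing from this family. Besides a trace criterion it has Wilks' determinant and Roy's largest root, and the individual roots show how many directions of association there are. Kernel versions of these criteria exist [14], but the high-dimensional theory for general kernels has concentrated on the trace. For Gaussian data, the power of the trace test is determined by $n$ times the squared distance correlation, and tends to one only if this quantity diverges [16]. Zhang [27] estimates one further spectral moment of the cross-covariance operator. Sharp results on individual roots are available for linear kernels with Gaussian noise and dimensions proportional to the sample size [9, 19].

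In this article we develop a theory of the determinant and the largest roots for arbitrary kernels. The central result, Theorem 1, concerns the permutation distribution and makes no assumption on the data.

Its closest relatives are in random matrix theory. The product of two free centered operators has spectral radius equal to the product of their $L^2$-norms [15], which suggests the form of our bound. Limits of normalized traces of randomly permuted matrices are described in [1], but they do not control individual eigenvalues. Expected characteristic polynomials under random permutations were computed in [18]. Sharp bounds on extreme eigenvalues are known for random regular and biregular graphs [2, 6, 11, 17], for polynomials in independent random permutation matrices [4, 7], and for nonbacktracking matrices of graphs with independent edges [5, 23]. In a permutation test, however, the two matrices are dictated by the data and may be dense, sparse, of low rank or of full rank. We are not aware of an earlier bound with the sharp constant in this generality.

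We locate eigenvalues through tightness of the characteristic polynomial, following Bordenave, Chafaï and García-Zelada [3]; see also [8]. The new step is the proof of tightness. It rests on an extension of Hadamard's determinant inequality, which we derive by passing to large random covers, a device familiar from the Bethe approximation [26].

Section 3 treats the permutation distribution, and Section 4 treats dependent data. Section 5 specializes to categorical variables. All proofs are given in the Supplementary Material that follows the discussion.

## 2. PROBLEM DESCRIPTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, $n\ge4$, be observations in $\mathcal X\times\mathcal Y$, and let $\rho_{\mathcal X},\rho_{\mathcal Y}$ be premetrics. Put $D_{ij}=\rho_{\mathcal X}(X_i,X_j)$. The *U-centered* distance matrix [24] has zero diagonal and off-diagonal entries

$$
\tilde A_{ij}=D_{ij}-\frac{D_{i\cdot}+D_{\cdot j}}{n-2}+\frac{D_{\cdot\cdot}}{(n-1)(n-2)},
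$$

where dots denote sums. Its rows sum to zero. Define $\tilde B$ likewise from the $Y_i$. Starting from the corresponding kernel matrices, with their diagonals deleted, only changes the sign of both matrices.

We study

$$
\widehat S=\frac{\tilde A\tilde B}{n^2},\qquad \hat r=\frac{a_Xa_Y}{n^2},
$$

where $a_X,a_Y>0$ are the largest Euclidean row norms of $\tilde A,\tilde B$. The eigenvalues $\ell_1,\ell_2,\dots$ of $\widehat S$ may be complex and are ordered by decreasing modulus.

If $\widehat\Omega$ denotes the U-statistic for squared generalized distance covariance ([10], equation (29)), then

$$
\operatorname{tr}\widehat S=\frac{n-3}{n}\,\widehat\Omega(\boldsymbol X,\boldsymbol Y),\qquad
\hat r\ge\frac{n-3}{n^2}\big\{\widehat\Omega(\boldsymbol X,\boldsymbol X)\,\widehat\Omega(\boldsymbol Y,\boldsymbol Y)\big\}^{1/2}.
\tag{1}
$$

Equality holds when the rows of each matrix have equal length. In that case $\hat r$ is essentially the product of the distance standard deviations divided by $n$.

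We call a real symmetric matrix *standardized* if its diagonal is zero and its rows have norm at most one. Examples are $\tilde A/a_X$ and $\tilde B/a_Y$, whose product is $\widehat S/\hat r$. For a permutation $\pi$ we write $B^\pi_{ij}=B_{\pi(i)\pi(j)}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $C$ may change from line to line.

## 3. THE SPECTRUM UNDER THE PERMUTATION DISTRIBUTION

### 3.1 A Finite Sample Bound

**THEOREM 1.** *There is an absolute constant $C$ with the following property. If $A$ and $B$ are standardized $n\times n$ matrices with zero row sums and $\pi$ is a uniform random permutation, then for all complex $z$ with $|z|<1$,*

$$
\mathbb E\,\big|\det(I-zAB^\pi)\big|^2\le C(1-|z|)^{-C}.
$$

**COROLLARY 1.** *In the setting of Theorem 1, let $N_\delta$ be the number of eigenvalues of $AB^\pi$ of modulus at least $1+\delta$, where $0<\delta\le1$. Then, for an absolute constant $C$,*

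$$
\mathbb P(N_\delta\ge j)\le C\delta^{-C}(1+\delta)^{-j},\qquad j\ge1.
$$

For i.i.d. data with $X$ independent of $Y$, the same bound therefore holds for the number of eigenvalues of $\widehat S$ of modulus at least $(1+\delta)\hat r$. No moments are required, and the premetrics need not be of negative type.

### 3.2 Absence of Outliers

**THEOREM 2.** *In the setting of Theorem 1, let $n\to\infty$ and suppose that $\|A\|+\|B\|=o(\sqrt n)$. Then the spectral radius of $AB^\pi$ is at most $1+o_P(1)$.*

The condition holds if $\|\tilde A\|=o(\|\tilde A\|_F)$ and $\|\tilde B\|=o(\|\tilde B\|_F)$, that is, if neither matrix has a dominating eigenvalue. Section 5 shows that the condition cannot be dropped and that the constant one cannot be lowered.

### 3.3 Permutations within Strata

Both theorems are cases of a result on stratified permutations. These arise when adjusting for a categorical covariate, and they will also describe dependent data.

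Partition $\{1,\dots,n\}$ into $q$ strata $\mathcal I_a$, with sizes $n_a\ge cn$ and indicator vectors $\mathbf 1_a$. Here $q$ and $c>0$ are fixed. We call $\theta\ge n^{-1/4}$ a *signal bound* for $A$ if, for all $a,b$,

$$
|\mathbf 1_a^tA\mathbf 1_b|\le\theta^2n,\qquad
\|A\mathbf 1_a\|_\infty\le\theta n^{1/2},\qquad
\|A\mathbf 1_a\|\le\theta n^{3/4}.
\tag{2}
$$

Let $\bar A$ be the $q\times q$ matrix with entries $\mathbf 1_a^tA\mathbf 1_b/\sqrt{n_an_b}$.

**THEOREM 3.** *Let $A,B$ be standardized, with signal bounds $\theta_A,\theta_B$. Let $\pi$ be uniform among the permutations that preserve every stratum.*

(i) *There is $C=C(q,c)$ such that, for $|z|<1$,*

$$
\mathbb E\,|\det(I-zAB^\pi)|^2\le C(1+\theta_A\theta_B)^{4q}(1-|z|)^{-C}.
$$

(ii) *Let $n\to\infty$ with $\theta_A\theta_B=O(1)$. Suppose that*

$$
\|A\|=o(\sqrt n),\qquad n^{1/4}\theta_A\to\infty,\qquad \max_a\|A\mathbf 1_a\|=o(\theta_An^{3/4}),
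$$

*and likewise for $B$. Then, for every bounded continuous $f:\mathbb C\to\mathbb R$ that vanishes near the closed unit disc,*

$$
\sum_{\ell\in\operatorname{spec}(AB^\pi)}f(\ell)-\sum_{\ell\in\operatorname{spec}(\bar A\bar B)}f(\ell)\longrightarrow0
$$

*in probability, eigenvalues being counted with algebraic multiplicity.*

Theorems 1 and 2 follow by taking $q=1$ and $\theta_A=\theta_B=1$.

## 4. THE SPECTRUM UNDER DEPENDENCE

### 4.1 Latent Class Alternatives

Now let the observations be i.i.d. and the premetrics of negative type. Write $\rho_{\mathcal X}(x,x')=\frac12\|\xi(x)-\xi(x')\|^2$, where $\xi$ is a measurable feature map into a separable Hilbert space, with $\mathbb E\xi(X)=0$ and $\mathbb E\|\xi(X)\|^4<\infty$. Let $k(x,x')=\langle\xi(x),\xi(x')\rangle$, and let $\Sigma_X$ be the covariance operator of $\xi(X)$. We make the same conventions for $Y$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the cross-covariance operator of the two feature maps. Thus $\sigma_1$ is the covariance of the first pair of population kernel partial least squares components. The generalized distance covariance and correlation satisfy

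$$
\mathcal V^2(X,Y)=\sum_j\sigma_j^2,\qquad
\mathcal V^2(X,X)=\mathbb Ek(X,X')^2,\qquad
\mathcal R^2=\frac{\mathcal V^2(X,Y)}{\mathcal V(X,X)\mathcal V(Y,Y)},
$$

where $X'$ is an independent copy of $X$. Spaces, kernels and distributions may depend on $n$. We assume the following.

**(A1)** $\mathbb Ek(X,X')^4=O(\mathcal V^4(X,X))$ and $\|\Sigma_X\|=o(\mathcal V(X,X))$, with $\mathcal V(X,X)>0$, and likewise for $Y$.

**(A2)** $X$ and $Y$ are conditionally independent given an unobserved label with a fixed number $q$ of values, whose probabilities $w_a$ are bounded away from zero. The class means $\mu_a^X,\mu_a^Y$ of the feature maps satisfy

$$
n\max_a\|\mu^X_a\|^2\max_a\|\mu^Y_a\|^2=O\big(\mathcal V(X,X)\mathcal V(Y,Y)\big).
$$

For two classes, the last condition is equivalent to $n\mathcal R^2=O(1)$. Neither assumption bounds the dimensions in terms of $n$.

**THEOREM 4.** *Assume* (A1) *and* (A2)*, and fix $j\ge1$ and $\delta>0$. With probability tending to one,*

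$$
|\ell_j|\le\max(\sigma_j^2,\hat r)+\delta\hat r,
$$

*and*

$$
\sigma_j^2\ge(1+\delta)\hat r\quad\Longrightarrow\quad|\ell_j-\sigma_j^2|\le\delta\hat r .
$$

Each squared singular value that exceeds the observable radius $\hat r$ by a fixed factor can thus be read off from the spectrum, without a bias correction.

### 4.2 A Largest Root Test

The permutation test based on $|\ell_1|$ controls its level exactly, for every null distribution and every $n$.

**COROLLARY 2.** *Assume* (A1) *and* (A2)*. If, for some $\delta>0$, we have $\sigma_1^2\ge(1+\delta)\hat r$ with probability tending to one, then the permutation p-value of $|\ell_1|$ tends to zero in probability.*

**EXAMPLE 1.** Let $(X,Y)$ have density $1+f(x)g(y)$ with respect to $\mathcal N(0,I_p)\otimes\mathcal N(0,I_{p'})$, where $f$ and $g$ are centered and bounded by one. Use Euclidean distances or linear kernels. Suppose that $\min(p,p')/\log^2n\to\infty$ and $n\mathcal R^2\to s<\infty$. Then (A1) and (A2) hold, and

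$$
\sigma_1^2/\hat r\xrightarrow{P}s,\qquad
\operatorname{tr}\widehat S/\hat r\xrightarrow{\mathcal D}\mathcal N(s,2).
$$

The one-sided distance correlation test has limiting power $\Phi(s/\sqrt2-z_{1-\alpha})$. At $\alpha=0.05$ this is $0.17$ for $s=1$, and it reaches $0.8$ only at $s\approx3.5$. The largest root test has limiting power one for every $s>1$.

For linear kernels, $\hat r$ is asymptotic to $\sqrt{pp'}/n$ in this example. This agrees with the detection threshold for the squared canonical correlation found in [9] for the jointly Gaussian model.

## 5. CONTINGENCY TABLES AND RANDOM GRAPHS

With discrete kernels, the trace gives the U-statistic version of the competitor to the chi-square test studied in [10], Section 8.2. When the margins are equal, the individual eigenvalues describe the singular values of the contingency table.

**THEOREM 5.** *Let $\mathbf N$ be a $J_1\times J_2$ table with all row sums $d_1\ge2$ and all column sums $d_2\ge2$, drawn from the permutation distribution. Let $\min(J_1,J_2)\to\infty$, with $d_1,d_2$ varying arbitrarily. Apart from the trivial singular value $\sqrt{d_1d_2}$, all $\min(J_1,J_2)-1$ singular values $\sigma$ of $\mathbf N$ simultaneously satisfy*

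$$
\big|\sigma^2-(d_1+d_2-2)\big|\le(2+o_P(1))\sqrt{(d_1-1)(d_2-1)}.
$$

*Moreover, $|\ell_1|/\hat r\to1$ in probability.*

The table is the bipartite configuration model, and for fixed degrees the result is known [6]. If $d_2=2$, then $\mathbf N\mathbf N^t-d_1I$ is the adjacency matrix of the $d_1$-regular configuration multigraph. Its nontrivial eigenvalues therefore have modulus at most $(2+o_P(1))\sqrt{d_1-1}$. For fixed $d_1$ this is Alon's conjecture, proved by Friedman [11], which our proof does not use.

Some growth condition is needed. For $J_1=J_2=2$, the calculation in Section S.7 gives two eigenvalues of $\widehat S/\hat r$ whose product tends to one and whose sum is asymptotically Pearson's statistic minus two. An outlier then occurs with positive limiting probability.

## 6. DISCUSSION

The matrix whose trace is distance covariance has a noise radius that can be computed from the two samples separately. Under independence, only a bounded expected number of eigenvalues exceed that radius by a fixed factor, whatever the data. Under (A1) and (A2), those that do estimate separate directions of association.

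The results have three main limitations. First, $\hat r$ uses the largest row norms and may be conservative when rows differ in length. We have not determined when it can be replaced by the right-hand side of (1) in that case. Second, Theorem 4 covers finite mixtures of product distributions at a local scale, and we do not prove that the largest root test is optimal. Third, the constant in Theorem 1 has not been optimized, so p-values should be obtained by permutation.

## SUPPLEMENTARY MATERIAL

### S.1 An Extension of Hadamard's Inequality

Consider the complex exterior algebra with generators $\bar\psi_i^\kappa,\psi_i^\kappa$, where $i\le n$ is a *site* and $\kappa$ belongs to a finite set of *species*. Let $(\cdot,\cdot)$ be the bilinear form for which the ordered monomials are orthonormal, and let $\|\cdot\|$ be the Euclidean norm of the coefficients. Both factorize over products of elements that involve disjoint sets of generators. Left multiplication by a generator is the transpose of left differentiation. Permutations of sites act as orthogonal algebra automorphisms.

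For symmetric matrices $\boldsymbol A=(A^\kappa)$, put

$$
\Psi_{\boldsymbol A}=\prod_\kappa\exp\Big(\sum_{i,j}A^\kappa_{ij}\bar\psi^\kappa_i\psi^\kappa_j\Big),\qquad
\langle F\rangle=(F,\Psi_{\boldsymbol A}).
$$

The coefficients of each exponential are the minors of $A^\kappa$, up to signs that do not depend on $A^\kappa$. The Cauchy–Binet formula gives

$$
(\Psi_{\boldsymbol A},\Psi_{\boldsymbol B})=\prod_\kappa\det(I+A^\kappa B^\kappa).
\tag{3}
$$

**LEMMA 1.** *Let every $A^\kappa$ be standardized. Let each $\varphi_i$ be an even or an odd element involving only generators at site $i$. Then*

$$
|\langle\varphi_1\cdots\varphi_n\rangle|\le\prod_i\|\varphi_i\|.
$$

*Proof.* By continuity, we may assume that all row norms are at most $t<1$. Take $N$ copies of the system, with sites $(i,h)$, $h\le N$, and block diagonal matrices $A_N^\kappa$. Let $\Psi_N$ be the corresponding element, and let $F_N$ be the product of the $N$ copies of $\varphi_1\cdots\varphi_n$.

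Let $g=(g_1,\dots,g_n)$ permute the copies of each site, independently and uniformly. Then $gF_N=\chi(g)F_N$ for a character $\chi$ with values $\pm1$. The operator $\mathbb E\chi(g)g$ is an orthogonal projection that fixes $F_N$. By Cauchy–Schwarz and (3),

$$
|\langle\varphi_1\cdots\varphi_n\rangle|^{2N}
\le\|F_N\|^2\,\mathbb E|(\Psi_N,g\Psi_N)|
=\prod_i\|\varphi_i\|^{2N}\;\mathbb E\prod_\kappa|\det(I+T_\kappa)|,
\tag{4}
$$

where $T_\kappa=A_N^\kappa\,gA_N^\kappa g^{-1}$.

Regard $(i,h)$ as an edge from a left vertex $h$ to a right vertex $g_i^{-1}(h)$. This defines an $n$-regular bipartite multigraph. Since the diagonals vanish, the entries of powers of $T=T_\kappa$ are sums over nonbacktracking walks in it.

Fix $m$, and let constants depend on everything except $N$. Call an edge *good* if its neighborhood of radius $4m+1$ has no cycle, and let $b$ be the number of other edges. Within such a neighborhood, no walk returns to its starting edge, and distinct walks end at distinct edges. Hence, at a good edge, the diagonal entries of $T^j$ vanish for $1\le j<2m$, and the row of $T^m$ has squared norm at most $t^{4m}$. Since $\|T\|\le n$,

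$$
|\operatorname{tr}T^j|\le Cb\quad(1\le j<2m),\qquad \|T^m\|_F^2\le nNt^{4m}+Cb.
$$

For every complex $w$,

$$
\log|1-w|+\operatorname{Re}\sum_{j=1}^{2m-1}w^j/j\le2m|w|^{2m}.
$$

This is immediate for $|w|\ge1$. For $|w|\le1$ it follows from the bound $|1-(1-w)\exp(\sum_{j=1}^{2m-1}w^j/j)|\le|w|^{2m}$ ([21], Lemma 15.8). Sum over the eigenvalues $w$ of $-T$ and use Schur's inequality $\sum|w|^{2m}\le\|T^m\|_F^2$. This gives

$$
\log|\det(I+T)|\le2mnNt^{4m}+Cb.
\tag{5}
$$

Reveal the $n$ matchings one edge at a time. Call an edge *closing* if its endpoints are already within distance $12m$ when it is revealed. Every edge that is not good lies within bounded distance of a closing edge, so $b$ is at most a constant times the number of closing edges. When $h$ choices remain in a matching, the next edge is closing with conditional probability at most $C/h$. For every fixed $C'$, therefore,

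$$
\mathbb Ee^{C'b}\le\prod_{h=1}^N(1+C''/h)^n=N^{O(1)}.
$$

Insert (5) into (4) and take $2N$th roots. Letting first $N\to\infty$ and then $m\to\infty$ proves the lemma. ∎

### S.2 Sums over Graphs

The next estimate is of the type studied in [20]. Call $y\in\mathbb R^n$ a *weight* if $\|y\|_\infty\le1$ and $\|y\|\le n^{1/4}$.

**LEMMA 2.** *Let $W$ be real symmetric with row norms at most one. Take a loopless multigraph on $V$ vertices, with weights attached to vertices, such that edges and weights number at least two in total at each vertex. Assign to each vertex an index ranging over a prescribed subset of $\{1,\dots,n\}$. Let $\mathcal G$ be the sum, over all assignments, of the product of the entries of $W$ on the edges and the entries of the weights. Then $|\mathcal G|\le n^{V/2}$.*

*Suppose also that $\max(1,\|W\|)\le\varepsilon\sqrt n$ and that all weights satisfy $\|y\|\le\varepsilon n^{1/4}$, where $\varepsilon\le1$. If some vertex has a weight or two distinct neighbors, then $|\mathcal G|\le\varepsilon n^{V/2}$.*

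*Proof.* Let $G=(W^2)^{1/2}$, and let $x_i$ be the columns of $G^{1/2}$. Then $W_{ij}=x_i^tOx_j$ for a symmetric orthogonal $O$. The matrix $G$ has the same row norms as $W$. Its entrywise powers therefore satisfy $\|G^{\circ d}\|\le1$ for $d\ge2$, while $\|G\|=\|W\|\le\sqrt n$.

To a vertex of degree $d$ attach the tensor $\sum_i\omega_ix_i^{\otimes d}$, where $\omega$ is the product of its weights and the indicator of its range. The squared norm of this tensor is $\omega^tG^{\circ d}\omega$. For $d\ge2$ this is at most $\|\omega\|^2$. For $d=1$ it is at most $\sqrt n\|\omega\|^2$, and a weight is present. For $d=0$ it is at most $\|\omega\|_1^2$, and two weights are present. In all cases it is at most $n$. Under the additional assumptions, it is at most $\varepsilon^2n$ if a weight is present.

The sum $\mathcal G$ is the contraction of these tensors along the edges, with $O$ inserted on each edge. Add the vertices one at a time, contracting all edges to earlier vertices. By Cauchy–Schwarz, each step multiplies the norm by at most that of the new tensor. This proves all claims except the one about two distinct neighbors.

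For that claim, place the vertex between these neighbors in the ordering. It then acts as an operator from $d'\ge1$ tensor factors to $d''\ge1$ factors, with norm at most $\|G^{\circ d'}\|^{1/2}\|G^{\circ d''}\|^{1/2}\le\varepsilon\sqrt n$. ∎

### S.3 Inserting Sums of Monomials

Take two species, both with the standardized matrix $A$, which has signal bound $\theta$. Each site has four generators. For $\tau\subset\{1,2,3,4\}$, let $\psi_{i,\tau}$ be the corresponding monomial at site $i$. An *insertion* is a sum $\sum_{i\in\mathcal I_a}\psi_{i,\tau}$ with $\tau\ne\emptyset$. It is *linear* if $|\tau|=1$.

**LEMMA 3.** *Let $\varphi_i=1+u_i$, where $u_i$ is an even element at site $i$ without constant term, $\|u_i\|\le\eta$ and $\eta\ge n^{-1/2}$. If $l$ of the insertions $O_1,\dots,O_j$ are linear, then*

$$
\Big|\Big\langle O_1\cdots O_j\prod_i\varphi_i\Big\rangle\Big|\le C_j(\eta\sqrt n)^{4j}\,n^{j/2}\theta^l\prod_i\|\varphi_i\|.
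$$

*Proof.* Differentiating $\Psi_{\boldsymbol A}$ gives Wick's rule,

$$
\langle\bar\psi_i^\kappa F\rangle=\sum_bA_{ib}\langle\partial F/\partial\psi_b^\kappa\rangle,\qquad
\langle\psi_i^\kappa F\rangle=-\sum_bA_{ib}\langle\partial F/\partial\bar\psi_b^\kappa\rangle.
$$

Apply it successively to the at most $4j$ generators in the insertions, which we call *legs*. Each leg is either paired with another leg or differentiates some $\varphi_b$. In both cases it produces an entry of $A$.

Group the terms according to the pairing and according to which legs hit a common site. There are at most $C_j$ patterns, and signs depend only on the pattern. A pairing within one insertion vanishes, because $A_{ii}=0$. Fix a pattern and sum over the indices of the linear insertions. This replaces the corresponding rows of $A$ by vectors $A\mathbf 1_a$.

*Sites hit once.* Fix the indices of the nonlinear insertions and the set $\mathcal B$ of sites hit more than once. At $b\in\mathcal B$ there remains an even or odd element $\chi_b$ of norm at most $\eta$. Up to sign, the remaining sum is

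$$
Z=\sum_{b_1,\dots,b_r}\prod_{h=1}^rv_h(b_h)\Big\langle\prod_{b\in\mathcal B}\chi_b\prod_{h=1}^r\partial_h\varphi_{b_h}\prod_{\text{other }b}\varphi_b\Big\rangle.
$$

Here the $b_h$ are distinct and outside $\mathcal B$, each $\partial_h$ differentiates in a fixed type of generator, and each $v_h$ is a row of $A$ or a vector $A\mathbf 1_a$. We claim that

$$
|Z|\le\eta^{|\mathcal B|}\prod_{h=1}^r\big(\sqrt e\,n^{1/4}\eta\|v_h\|\big)\prod_i\|\varphi_i\|.
\tag{6}
$$

We may assume that all $v_h\ne0$. Take two copies of the system, with matrix $A\oplus A$. Add $r$ species whose matrices have entries $n^{-1/2}$ between the two copies and zero within each copy. These matrices are standardized. For $b\notin\mathcal B$, replace $\varphi_b$ in the first and second copy by the even elements

$$
\varphi_b+\sum_hs_hv_h(b)\,\bar\psi_b^h\,\partial_h\varphi_b,\qquad
\varphi_b+\sum_ht_hv_h(b)\,\psi_b^h\,\partial_h\varphi_b,
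$$

respectively, where the superscript $h$ refers to the new species. Keep $\chi_b$ at the sites in $\mathcal B$.

The bracket of the product over all $2n$ sites is a polynomial in the $s_h$ and $t_h$. Its coefficient of $\prod_hs_ht_h$ is $\pm n^{-r/2}Z^2$. On the torus $|s_h|=|t_h|=(\eta\|v_h\|)^{-1}$, each new element has squared norm at most

$$
\|\varphi_b\|^2+\sum_h\frac{v_h(b)^2}{\|v_h\|^2}\le\|\varphi_b\|^2\exp\Big(\sum_h\frac{v_h(b)^2}{\|v_h\|^2}\Big),
$$

since $\|\varphi_b\|\ge1$. Lemma 1 and Cauchy's coefficient estimate give (6).

*The remaining indices.* Take absolute values, and regard the nonlinear insertions and the sites in $\mathcal B$ as vertices. Each has at least two legs. Extract $\sqrt e\,\eta\sqrt n$ for each site hit once, and $\theta\sqrt n$ for each linear insertion. By (2) and (6), what remains is as follows.

- A leg joining two vertices gives an edge, with matrix $(|A_{ib}|)$.
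- A linear insertion joined to a vertex gives the weight $|A\mathbf 1_a|/(\theta\sqrt n)$.
- A leg from a vertex to a site hit once gives at most the constant weight $n^{-1/4}$.
- A linear insertion joined to another one, or to a site hit once, gives a factor at most one.

Drop the distinctness restrictions. Lemma 2 bounds the sum by $\sqrt n$ per vertex. For a site in $\mathcal B$, this combines with the factor $\eta$ in (6) to give $\eta\sqrt n$. At most $4j$ sites are hit, and the lemma follows. ∎

### S.4 Proofs of Theorem 3(i) and Corollary 1

Give a monomial the *type* $\nu=(\nu_{a\tau})$, where $\nu_{a\tau}$ counts the sites in $\mathcal I_a$ that carry $\psi_{i,\tau}$. If $\nu_{a\tau}\ge2$ for some $\tau$ of odd size, a transposition reverses the sign of the monomial, so its average over $\pi$ is zero.

For every other type, let $\mathcal T$ be the set of pairs $(a,\tau)$ with $|\tau|$ odd and $\nu_{a\tau}=1$. Then $|\mathcal T|\le8q$. For $i\in\mathcal I_a$, put $\varphi_i=\sum_{|\tau|\text{ even}}x_{a\tau}\psi_{i,\tau}$. Fix an order on $\mathcal T$, and define $m_\nu$ by

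$$
F_{\mathcal T}(x)=\sum_{\substack{i_{a\tau}\in\mathcal I_a\\ \text{distinct}}}\ \prod_{(a,\tau)\in\mathcal T}\psi_{i_{a\tau},\tau}\prod_{\text{other }i}\varphi_i
=\sum_\nu m_\nu\prod_{a,\ |\tau|\text{ even}}x_{a\tau}^{\nu_{a\tau}}.
$$

Each $m_\nu$ is a signed sum of all monomials of type $\nu$. Together, the $m_\nu$ form an orthogonal basis of the subspace invariant under stratified permutations.

Let $D$ be the number of sites with $\tau\ne\emptyset$, and let $l\le4q$ be the number with $|\tau|=1$. Apply (3) to $(-zA,-\bar zA)$ and $(B^\pi,B^\pi)$. Averaging over $\pi$ is orthogonal projection onto the invariant subspace, and $m_\nu$ has degree at least $D$. Hence

$$
\mathbb E|\det(I-zAB^\pi)|^2\le\sum_\nu|z|^{D/2}\,\frac{|(m_\nu,\Psi_{(A,A)})|}{\|m_\nu\|}\,\frac{|(m_\nu,\Psi_{(B,B)})|}{\|m_\nu\|}.
$$

At most $(1+D)^{15q}$ types have a given value of $D$. It therefore suffices to prove, with $\theta=\theta_A$, that

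$$
|\langle m_\nu\rangle|\le C(1+D)^C\theta^l\|m_\nu\|.
\tag{7}
$$

Let $n'_a\ge n_a-8$ be the number of sites in $\mathcal I_a$ with $|\tau|$ even, and put

$$
H_\nu=\prod_{a,\ |\tau|\text{ even}}(n'_a/\nu_{a\tau})^{\nu_{a\tau}/2},
$$

omitting factors with $\nu_{a\tau}=0$. Since $\|m_\nu\|^2=\prod_an_a!/\prod_{a,\tau}\nu_{a\tau}!$, Stirling's formula gives

$$
n^{|\mathcal T|/2}H_\nu\le C(1+D)^C\|m_\nu\|.
\tag{8}
$$

*The case $D>cn/2$.* Take $|x_{a\tau}|^2=\nu_{a\tau}/n_a'$ in the strata with $n_a'>0$. Lemma 1 gives $|\langle F_{\mathcal T}\rangle|\le n^{|\mathcal T|}$, and Cauchy's estimate gives $|\langle m_\nu\rangle|\le n^{|\mathcal T|}H_\nu$. This implies (7), because $n\le2D/c$ and $\theta\ge n^{-1/4}$.

*The case $D\le cn/2$.* Take $x_{a\emptyset}=1$ and $|x_{a\tau}|^2=\nu_{a\tau}/\nu_{a\emptyset}$. Then $\|\varphi_i-1\|\le\min(1,\eta)$, with $\eta=C\sqrt{(1+D)/n}$. Since $\varphi_i-1$ is nilpotent, $\varphi_i^{-1}$ exists, has bounded coefficients and equals $1+O(\eta)$.

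Write each odd factor of $F_{\mathcal T}$ as $(\psi_{i,\tau}\varphi_i^{-1})\varphi_i$, and remove the distinctness restriction by Möbius inversion over partitions of $\mathcal T$. Each resulting term is $\prod_i\varphi_i$ times a product, over the blocks of the partition, of linear combinations of insertions. Apply Lemma 3. Up to factors $C(1+D)^C$, the blocks contribute as follows.

- A single element with $|\tau|=3$ contributes $\sqrt n$.
- A single element with $|\tau|=1$ gives a linear insertion plus $O(\eta)$ times cubic insertions, and contributes $\theta\sqrt n$.
- A larger block gives nonlinear insertions and contributes $\sqrt n$. This is at most the product of the allowances just given for its elements, each of which is at least $n^{1/4}$.

Thus

$$
|\langle F_{\mathcal T}(x)\rangle|\le C(1+D)^Cn^{|\mathcal T|/2}\theta^l\prod_a(n'_a/\nu_{a\emptyset})^{n_a/2}.
$$

Because $n_a'/\nu_{a\emptyset}\le2$, replacing the exponent $n_a/2$ by $n_a'/2$ costs only a constant. Cauchy's estimate now gives $|\langle m_\nu\rangle|\le C(1+D)^Cn^{|\mathcal T|/2}\theta^lH_\nu$. With (8), this proves (7) and Theorem 3(i).

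For Corollary 1, let $F(z)=\det(I-zAB^\pi)$ and $t=(1+\delta)^{-1/2}$. Jensen's formula and concavity of the logarithm give

$$
(1+\delta)^{N_\delta}\le\prod_{\ell\in\operatorname{spec}(AB^\pi)}\max(1,t|\ell|)^2\le\frac1{2\pi}\int_0^{2\pi}|F(te^{iu})|^2\,du.
$$

Take expectations and use Markov's inequality. ∎

### S.5 Proof of Theorem 3(ii)

Put $M=AB^\pi$ and $p_m=\operatorname{tr}(\bar A\bar B)^m$. By (2), $\bar A\bar B$ is bounded. We first show that, for fixed $m$,

$$
\limsup_{n\to\infty}\mathbb E(\operatorname{tr}M^m-p_m)^2\le3q^2m^2.
\tag{9}
$$

A trace $\operatorname{tr}M^m$ is a sum over indices placed on a cycle with $2m$ positions, whose edges carry $A$ and $B^\pi$ alternately. In a product of traces, group terms by the partition of the positions into blocks of equal indices, and by the stratum of each block. Suppose there are $V$ blocks, of which $V_a$ lie in stratum $a$ and $l$ are singletons.

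The two kinds of edges define an $A$-graph and a $B$-graph on the blocks. In both, the degree of a block is its size. The expected contribution is

$$
\frac{\operatorname{inj}(A)\operatorname{inj}(B)}{\prod_an_a(n_a-1)\cdots(n_a-V_a+1)},
\tag{10}
$$

where $\operatorname{inj}$ is the corresponding graph sum over distinct indices in the prescribed strata. Graphs with loops contribute zero.

Consider the $A$-sum without distinctness, and sum out the singletons. An edge between two singletons gives at most $\theta_A^2n$. A singleton joined to a larger block gives $\theta_A\sqrt n$ times a weight of norm $o(n^{1/4})$. By Lemma 2, the sum is $O(\theta_A^ln^{V/2})$. It is $o(\theta_A^ln^{V/2})$ unless every component of the $A$-graph has exactly two vertices.

Imposing distinctness adds terms in which blocks are merged. A merged block contributes $\sqrt n$ in place of at least two factors, each equal to $\sqrt n$ or $\theta_A\sqrt n$. Since $n^{1/4}\theta_A\to\infty$, these terms are $o(\theta_A^ln^{V/2})$.

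The same holds for $B$, and $\theta_A\theta_B=O(1)$. Hence (10) is bounded, and it tends to zero unless every block has exactly one $A$-neighbor and one $B$-neighbor. In the surviving cases the blocks form disjoint alternating cycles, possibly of length two, and each original cycle winds around one of them.

Let $A_e=\overline{A^{\circ e}}$ and $B_e=\overline{B^{\circ e}}$. After summing over strata, a cycle of $2h$ blocks that is covered $e$ times contributes the factor

$$
\operatorname{tr}(A_eB_e)^h+o(1).
\tag{11}
$$

For $e\ge2$ we have $\|A_e\|,\|B_e\|\le1$, so this trace has modulus at most $q$.

For a single trace there is one surviving partition for each divisor $h$ of $m$. Thus $\mathbb E\operatorname{tr}M^m=p_m+w+o(1)$, with $|w|\le qm$. For two traces, the partitions in which the cycles remain disjoint contribute $(p_m+w)^2+o(1)$. There are at most $\sum_{h\mid m}2h\le2m^2$ others, each contributing at most $q+o(1)$ in modulus. This proves (9).

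By part (i), Cauchy's formula and Montel's theorem, the functions $F_n(z)=\det(I-zM)$ are tight for locally uniform convergence on the unit disc. Every subsequence therefore has a further subsequence along which $F_n\Rightarrow F$ and $G_n(z)=\det(I-z\bar A\bar B)\to G(z)$. Here $F(0)=G(0)=1$.

The $m$th Taylor coefficient of $\log(F_n/G_n)$ at zero is $-(\operatorname{tr}M^m-p_m)/m$. It is a polynomial in finitely many Taylor coefficients of $F_n$ and $G_n$. By (9) and Fatou's lemma, the coefficients $\zeta_m$ of $\log(F/G)$ satisfy $\mathbb E|\zeta_m|^2\le3q^2$. Hence $\sum_m\zeta_mz^m$ converges on the entire disc almost surely, and by the identity theorem

$$
F(z)=G(z)\exp\Big(\sum_m\zeta_mz^m\Big),\qquad|z|<1.
$$

So $F$ and $G$ have the same zeros in the disc, with multiplicity. The zeros of $F_n$ and $G_n$ are the reciprocals of the nonzero eigenvalues. Skorokhod's representation and Hurwitz's theorem give the assertion along the subsequence, and hence along the full sequence. ∎

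### S.6 Proofs for Section 4

*Proof of Theorem 4.* Rescale so that $\mathcal V(X,X)=\mathcal V(Y,Y)=1$. Since $w_a\|\mu_a^X\|^2\le\|\Sigma_X\|\to0$, all class means tend to zero. Put

$$
\Delta_X=\max\big(\max_a\|\mu_a^X\|,\ h_n/\sqrt n\big),
$$

and define $\Delta_Y$ likewise. If $h_n\to\infty$ sufficiently slowly, (A2) gives $\Delta_X\Delta_Y=O(n^{-1/2})$.

Use the latent classes as strata, and suppress the index $X$ on $\mu_a$ and $\Delta$. Let $K$ be the matrix $(k(X_i,X_j))$ with its diagonal set to zero. By (A1),

$$
\|K\|_F^2=n^2(1+o_P(1)),\qquad
\mathbb E\operatorname{tr}K^4\le n^4\operatorname{tr}\Sigma_X^4+O(n^3)=o(n^4).
$$

In particular, $\|K\|=o_P(n)$. Next,

$$
(K\mathbf 1_a)_i=(n-1)w_a\langle\mu_a,\xi(X_i)\rangle+e_{ai}.
$$

Given $X_i$, the remainder $e_{ai}$ is a sum of independent centered variables, so $\mathbb Ee_{ai}^4=O(n^2)$. Moreover,

$$
\mathbb E\langle\mu_a,\xi(X)\rangle^2=o(\Delta^2),\qquad
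\mathbb E\langle\mu_a,\xi(X)\rangle^4\le\Delta^4\|\mathbb E\xi(X)^{\otimes4}\|=\Delta^4(\mathbb Ek^4)^{1/2}.
$$

As $\sqrt n\Delta\to\infty$, Markov's inequality and the variance formula for U-statistics give

$$
\begin{gathered}
\|K\mathbf 1_a\|=o_P(n^{3/2}\Delta),\qquad\|K\mathbf 1_a\|_\infty=O_P(n^{5/4}\Delta),\\
\mathbf 1_a^tK\mathbf 1_b=n(n-1)w_aw_b\langle\mu_a,\mu_b\rangle+O_P(n^{3/2}\Delta).
\end{gathered}
\tag{12}
$$

Off the diagonal, $-\tilde A_{ij}=K_{ij}-g_i-g_j$, where

$$
g_i=\frac{(K\mathbf 1)_i}{n-2}-\frac{\mathbf 1^tK\mathbf 1}{2(n-1)(n-2)}.
$$

Since $\sum_aw_a\mu_a=0$ and $\mathbf 1^tK\mathbf 1=O_P(n)$, we have

$$
\|g\|=O_P(1),\qquad\|g\|_\infty=O_P(n^{-1/4}),\qquad\mathbf 1_a^tg=O_P(\sqrt n\Delta).
$$

Consequently $\|\tilde A+K\|_F=O_P(\sqrt n)$, and (12) also holds for $-\tilde A$. In particular, $a_X\ge(1-o_P(1))\sqrt n$.

Fix $\epsilon>0$ and take $L$ large. It follows that, on events of probability at least $1-\epsilon$ for large $n$, the matrices $A=-\tilde A/a_X$ and $B=-\tilde B/a_Y$ satisfy the hypotheses of Theorem 3(ii) with deterministic rates, for

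$$
\theta_A=Ln^{1/4}\Delta_X,\qquad\theta_B=Ln^{1/4}\Delta_Y.
$$

Let $G_X$ have entries $\sqrt{w_aw_b}\langle\mu_a^X,\mu_b^X\rangle$, and define $G_Y$ likewise. By (12), $\bar A=(n/a_X)\{G_X+o_P(\Delta_X^2)\}$. Hence

$$
\bar A\bar B=G_XG_Y/\hat r+o_P(1).
$$

The cross-covariance operator is $\sum_aw_a\mu_a^X\otimes\mu_a^Y$, so the nonzero eigenvalues of $G_XG_Y$ are the nonzero $\sigma_j^2$.

Finally, permuting the $Y_i$ within latent classes changes neither the distribution of the sample nor $\hat r$. Apply Theorem 3(ii) conditionally on the data and labels, and let $\epsilon\to0$. ∎

*Proof of Corollary 2.* The preceding proof gives $\|A\|+\|B\|=o_P(\sqrt n)$. By Theorem 2, the proportion of unrestricted permutations with $|\ell_1|>(1+\delta/3)\hat r$ tends to zero in probability. By Theorem 4, the observed $|\ell_1|$ exceeds $(1+\delta/2)\hat r$ with probability tending to one. ∎

*Details for Example 1.* The identity

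$$
1+fg=\tfrac12(1+f)(1+g)+\tfrac12(1-f)(1-g)
$$

exhibits two latent classes. So (A2) holds and $\sigma_1^2=\mathcal V^2(X,Y)$.

The normalized linear kernel $\langle x,x'\rangle/\sqrt p$ satisfies (A1). Its squared row norms have the form $p^{-1}\|X_i\|^2\chi^2_{n-1}$, which is $n(1+o_P(1))$ uniformly in $i$. By the bounds on $g_i$ above, U-centering preserves this.

For Euclidean distances, use $|\sqrt u-1-(u-1)/2|\le(u-1)^2/2$ with $u=\|x-x'\|^2/(2p)$. Up to additive terms removed by centering, the distance is $-\langle x,x'\rangle/\sqrt{2p}$ plus a remainder. This remainder is $O(p^{-1/2})$ in $L^4$, and it is $O_P(p^{-1/2}\log n)$ uniformly over sample pairs. The same conclusions follow, and in both cases $\sigma_1^2/\hat r\to s$ in probability.

In (11), $e$ cycles of length two can be identified in $2^{e-1}$ ways. The conditional cumulants of $\operatorname{tr}M$ are therefore $2^{e-1}\operatorname{tr}(A_eB_e)+o_P(1)$. The first tends to $s$. Those with $e\ge3$ tend to zero, since $\sum|A_{ij}|^3=O_P(\sqrt n)$.

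For $e=2$, Bessel's inequality gives $\|\mathbb Ef(X)XX^t\|_F^2\le2$. Hence the normalized kernel has mean square $1+o(1)$ in each pair of classes. All entries of $A_2$ and $B_2$ thus tend to $1/2$, and the second cumulant tends to $2$. The method of moments completes the argument. ∎

### S.7 Proof of Theorem 5

Here $n=J_1d_1=J_2d_2$. Let $P_1,P_2$ be the orthogonal projections onto the vectors that are constant on the categories of $X$ and of $Y$, respectively. Put $e_i=(n-d_i)/(n-1)$. On $\mathbf 1^\perp$,

$$
-\tilde A=d_1P_1-e_1I,\qquad-\tilde B=d_2P_2-e_2I.
$$

Also $a_X^2=(d_1-1)e_1$ and $a_Y^2=(d_2-1)e_2$. Since $\|\tilde A\|^2/(na_X^2)\le2/(J_1e_1)\to0$, and likewise for $\tilde B$, Theorem 2 applies.

A nontrivial singular value $\sigma$ gives unit vectors $u,v\perp\mathbf 1$ in the ranges of $P_1,P_2$, with $P_2u=\gamma v$, $P_1v=\gamma u$ and $\gamma=\sigma/\sqrt{d_1d_2}$. Put

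$$
m_0=d_1e_2+d_2e_1-2e_1e_2.
$$

If $\gamma<1$, then $u$ and $v$ span an invariant plane of $\tilde A\tilde B$. On it the trace is $\sigma^2-m_0$, and the determinant is $e_1e_2(d_1-e_1)(d_2-e_2)\ge a_X^2a_Y^2$.

If $\gamma=1$, then $u$ is an eigenvector with eigenvalue $\lambda=(d_1-e_1)(d_2-e_2)\ge a_Xa_Y$, and $0\le\sigma^2-m_0=\lambda+e_1e_2\le2\lambda$.

In both cases,

$$
|\ell_1|\ge\hat r,\qquad|\sigma^2-m_0|\le2n^2|\ell_1|.
$$

Finally, $m_0=d_1+d_2-2+O(d_1d_2/n)$ and $d_1d_2/n=\sqrt{d_1d_2/(J_1J_2)}$. Both assertions now follow from Theorem 2. ∎

## REFERENCES

[1] AU, B., CÉBRON, G., DAHLQVIST, A., GABRIEL, F. and MALE, C. (2021). Freeness over the diagonal for large random matrices. *Ann. Probab.* **49** 157–179.

[2] BORDENAVE, C. (2020). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.* **53** 1393–1439.

[3] BORDENAVE, C., CHAFAÏ, D. and GARCÍA-ZELADA, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* **182** 1163–1181.

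[4] BORDENAVE, C. and COLLINS, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* **190** 811–875.

[5] BORDENAVE, C., LELARGE, M. and MASSOULIÉ, L. (2018). Nonbacktracking spectrum of random graphs: Community detection and nonregular Ramanujan graphs. *Ann. Probab.* **46** 1–71.

[6] BRITO, G., DUMITRIU, I. and HARRIS, K. D. (2022). Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.* **31** 229–267.

[7] CHEN, C.-F., GARZA-VARGAS, J., TROPP, J. A. and VAN HANDEL, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

[8] COSTE, S., LAMBERT, G. and ZHU, Y. (2024). The characteristic polynomial of sums of random permutations and regular digraphs. *Int. Math. Res. Not.* **2024** 2461–2510.

[9] DU, H., HU, H. and LEPSVERIDZE, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. Preprint. arXiv:2605.19364.

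[10] EDELMANN, D. and GOEMAN, J. (2022). A regression perspective on generalized distance covariance and the Hilbert–Schmidt independence criterion. *Statist. Sci.* **37** 562–579.

[11] FRIEDMAN, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195**, no. 910.

[12] GOEMAN, J. J., VAN DE GEER, S. A. and VAN HOUWELINGEN, H. C. (2006). Testing against a high dimensional alternative. *J. R. Stat. Soc. Ser. B* **68** 477–493.

[13] GRETTON, A., BOUSQUET, O., SMOLA, A. and SCHÖLKOPF, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory* 63–77. Springer, Berlin.

[14] GRETTON, A., HERBRICH, R., SMOLA, A., BOUSQUET, O. and SCHÖLKOPF, B. (2005). Kernel methods for measuring independence. *J. Mach. Learn. Res.* **6** 2075–2129.

[15] HAAGERUP, U. and LARSEN, F. (2000). Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* **176** 331–367.

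[16] HAN, Q. and SHEN, Y. (2021). Generalized kernel distance covariance in high dimensions: Non-null CLTs and power universality. arXiv:2106.07725.

[17] HE, Y. (2024). Spectral gap and edge universality of dense random regular graphs. *Comm. Math. Phys.* **405**.

[18] MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* **47** 2488–2509.

[19] MERGNY, P. and ZDEBOROVÁ, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. Preprint. arXiv:2510.17561.

[20] MINGO, J. A. and SPEICHER, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* **262** 2272–2288.

[21] RUDIN, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[22] SEJDINOVIC, D., SRIPERUMBUDUR, B., GRETTON, A. and FUKUMIZU, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41** 2263–2291.

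[23] STEPHAN, L. and MASSOULIÉ, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* **5** 201–271.

[24] SZÉKELY, G. J. and RIZZO, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* **42** 2382–2412.

[25] SZÉKELY, G. J., RIZZO, M. L. and BAKIROV, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35** 2769–2794.

[26] VONTOBEL, P. O. (2013). Counting in graph covers: A combinatorial characterization of the Bethe entropy function. *IEEE Trans. Inform. Theory* **59** 6018–6048.

[27] ZHANG, X. (2026). U-centering as subset ANOVA: Edge regression and higher-order theory. Preprint. arXiv:2608.01364.
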